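# A Counting Proof of the Equivalent Forms of Multimarginal Partial Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the two theorems of Le, Nguyen, Nguyen, Pham and Ho that express multimarginal partial optimal transport between $m$ discrete measures as a balanced multimarginal problem. The original proofs locate the support of an optimal plan by moving masses on hypercubes. We instead count the dummy coordinates of an arbitrary plan, which shows that the extended cost pays for any mass missing from the original block. One elementary lemma yields both theorems, under weaker assumptions on the extended costs. It also shows that the assertion about minimizers in the second theorem is false in a degenerate case. We characterize that case exactly and prove the assertion in all others. Finally, the same lemma turns approximate solutions of the balanced problem into exactly feasible partial plans with no loss of accuracy.

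## 1 Introduction

Optimal transport (OT) compares measures of equal mass. Partial optimal transport (POT) removes this restriction by moving only a prescribed amount of mass (Caffarelli and McCann, 2010; Figalli, 2010). For two measures, POT becomes an ordinary OT problem once each measure receives a dummy point that absorbs the unmatched mass (Caffarelli and McCann, 2010; Chapel et al., 2020).

Kitagawa and Pass (2015) introduced multimarginal partial optimal transport (MPOT). Here the dummy-point reduction is less evident, because a tuple can contain any number of dummy points. Le et al. (2022) found two reductions of discrete MPOT to balanced multimarginal optimal transport (MOT). The first needs the total masses to be close, and the second applies to all masses.

Their proofs, the only ones we know for $m\ge3$, are exchange arguments on hypercubes. For the second form, they first show that the intermediate sublayers charged by an optimal plan are nested. They then empty the last layer, solve a system of marginal equations, and exclude the remaining configurations through a chain of inequalities between second differences of the costs.

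**Contribution.** We prove both forms by one argument that needs no prior information about optimal supports. A counting identity expresses the mass missing from the original block in terms of the other layers. That mass can be restored at a price of at most $\|\mathbf C\|_\infty$ per unit, and the extended cost has already charged this price.

The ingredients have precedents. Le et al. also sum the marginal equations, and in their second proof they reach a special case of our identity after restricting the support. Completing a plan by a product of residual marginals comes from the rounding schemes of Altschuler et al. (2017) and Lin et al. (2022). Nguyen et al. (2024) use such a rounding to obtain an exact penalty for two-marginal POT. To extend a partial plan we use the wrap-around construction of Madow (1949) and McNaughton (1959). Our observation is that the identity holds for every feasible plan and, combined with completion, makes the exchange arguments unnecessary.

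**Organization.** Section 2 recalls the transport problems. Section 3 treats three marginals, derives both equivalent forms from one lemma, and gives an algorithmic consequence. Section 4 concludes. Appendix A proves the lemma from scratch, and Appendix B proves two supplementary propositions.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. The vector $[\mathbf r,a]$ is $\mathbf r$ with the entry $a$ appended. A nonnegative tensor $\mathbf X$ has mass $\|\mathbf X\|_1$ and marginals $[c_k(\mathbf X)]_i=\sum_{v:\,v_k=i}X_v$. Inequalities between vectors are entrywise.

## 2 Preliminary

Throughout, $m\ge2$. We fix weights $\mathbf r_1,\dots,\mathbf r_m\in\mathbb R_+^n$ and a nonnegative cost tensor $\mathbf C$ indexed by $[n]^m$, and set
$$\rho_k=\|\mathbf r_k\|_1,\qquad \Sigma_r=\sum_{k=1}^m\rho_k,\qquad L=\|\mathbf C\|_\infty .$$

### 2.1 Multimarginal Optimal Transport

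Let $\bar{\mathbf r}_1,\dots,\bar{\mathbf r}_m\in\mathbb R_+^{n+1}$ have equal masses. We denote by $\Pi(\bar{\mathbf r})$ the set of nonnegative tensors $\bar{\mathbf X}$ on $[n+1]^m$ with $c_k(\bar{\mathbf X})=\bar{\mathbf r}_k$ for all $k$. The MOT problem with cost $\bar{\mathbf C}$ minimizes $\langle\bar{\mathbf C},\bar{\mathbf X}\rangle$ over this set.

### 2.2 Multimarginal Partial Optimal Transport

Fix $0\le s\le\min_k\rho_k$. The MPOT problem is
$$V:=\min_{\mathbf X\in\Pi^s}\langle\mathbf C,\mathbf X\rangle,\qquad 
\Pi^s:=\big\{\mathbf X\in\mathbb R_+^{n^m}:\ c_k(\mathbf X)\le\mathbf r_k\ \ \forall k,\ \ \|\mathbf X\|_1=s\big\}.$$
The set $\Pi^s$ is compact. It contains $s\bigotimes_k(\mathbf r_k/\rho_k)$ when $s>0$ and the zero tensor when $s=0$, so the minimum is attained.

## 3 Equivalent Forms of Multimarginal Partial Optimal Transport

We call $n+1$ the *dummy point*. As in Le et al. (2022), *layer $j$* consists of the indices in $[n+1]^m$ with exactly $j$ dummy coordinates. Given a plan $\bar{\mathbf X}$, we write $W_j$ for its mass on layer $j$. Its restriction $\mathbf Y$ to layer $0$, which is $[n]^m$, is its *block*.

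Both forms use marginals $\bar{\mathbf r}_k=[\mathbf r_k,M-\rho_k]$ for some total mass $M$. Hence a block always satisfies $c_k(\mathbf Y)\le\mathbf r_k$. The only issue is that its mass $W_0$ may differ from $s$.

### 3.1 The Three-Marginal Case

Let $m=3$. Counting the total mass and the non-dummy coordinates gives
$$W_0+W_1+W_2+W_3=M,\qquad 3W_0+2W_1+W_2=\Sigma_r .$$

The first form takes $M=(\Sigma_r-s)/2$, so that $W_0=s+W_2+2W_3$. The block is never too light, and scaling it down to mass $s$ cannot increase its cost.

The second form takes $M=\Sigma_r-2s$, so that $s-W_0=(W_1-W_3)/2$. The block may now be too light, but by at most $W_1/2$. Filling the deficit costs at most $LW_1/2$, so a charge of $L/2$ per unit on layer $1$ covers it.

In both cases every extended plan costs at least $V$. The lower bound for general $m$ is the same computation.

### 3.2 The First Equivalent Form

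**Theorem 1.** *Assume that $\Sigma_r\ge(m-1)\rho_k+s$ for all $k$, and set*
$$\bar{\mathbf r}^{(1)}_k=\Big[\mathbf r_k,\ \frac{\Sigma_r-s}{m-1}-\rho_k\Big].$$
*Let $\bar{\mathbf C}^{(1)}$ equal $\mathbf C$ on layer $0$ and $A_j$ on layer $j\in[m]$, where $A_1=0$ and $A_2,\dots,A_m>0$. Then*
$$\min_{\bar{\mathbf X}\in\Pi(\bar{\mathbf r}^{(1)})}\langle\bar{\mathbf C}^{(1)},\bar{\mathbf X}\rangle=V,$$
*and the block of every minimizer is an optimal MPOT plan.*

**Remark 1.** Theorem 1 of Le et al. (2022) is the case $0=A_1<A_2<\dots<A_m$.

Both forms follow from the next lemma. For a block $\mathbf Y$ of mass $t$, define its *repair* by
$$
R(\mathbf Y)=\begin{cases}
(s/t)\,\mathbf Y,& t>s,\\[2pt]
\mathbf Y,& t=s,\\[2pt]
\displaystyle \mathbf Y+(s-t)\bigotimes_{k=1}^m\frac{\mathbf r_k-c_k(\mathbf Y)}{\rho_k-t},& t<s.
\end{cases}
$$

**Lemma 1 (Counting and repair).** *Let $p\in[m-1]$ and $M=(\Sigma_r-ps)/(m-p)$. Assume that $M\ge\rho_k$ for all $k$, and set $\bar{\mathbf r}_k=[\mathbf r_k,M-\rho_k]$. Let $\bar{\mathbf C}$ equal $\mathbf C$ on layer $0$ and $B_j$ on layer $j\in[m]$, where $B_p=0$ and*
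$$g_j:=B_j-L\,(1-j/p)_+\ge0\qquad\text{for all } j\in[m].$$

*(a) For every $\bar{\mathbf X}\in\Pi(\bar{\mathbf r})$ with block $\mathbf Y$, we have $R(\mathbf Y)\in\Pi^s$ and*
$$s-W_0=\sum_{j=1}^m\Big(1-\frac jp\Big)W_j, \tag{1}$$
$$\langle\mathbf C,R(\mathbf Y)\rangle+\sum_{j=1}^m g_jW_j\le\langle\bar{\mathbf C},\bar{\mathbf X}\rangle. \tag{2}$$

*(b) Every $\mathbf X\in\Pi^s$ is the block of a plan in $\Pi(\bar{\mathbf r})$ supported on layers $0$ and $p$.*

*(c) The MOT value equals $V$. For every minimizer, $R(\mathbf Y)$ is an optimal MPOT plan and $g_jW_j=0$ for all $j\in[m]$. If $g_j>0$ for all $j\in[m]\setminus\{p\}$, then $\mathbf Y$ itself is an optimal MPOT plan.*

*Proof sketch.* Identity (1) is the count of Section 3.1, and (2) follows because the repair costs at most $L(s-W_0)_+$. For (b), the residual marginals are coupled on layer $p$ by wrapping the dummy masses $p$ times around a circle. Part (c) follows from (a) and (b). The complete proof is in Appendix A.

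**Proof of Theorem 1.** Take $p=1$ and $B_j=A_j$ in Lemma 1. The assumption on the masses says that $M\ge\rho_k$, and $g_j=A_j>0$ for $j\ge2$. Part (c) gives both assertions. ∎

### 3.3 The Second Equivalent Form

The choice $p=m-1$ requires no assumption on the masses.

**Theorem 2.** *Let $D_0=L$, $D_{m-1}=0$ and $D_m>0$, and assume that $(D_0,\dots,D_{m-1})$ is concave. Set*
$$\bar{\mathbf r}^{(2)}_k=\Big[\mathbf r_k,\ \sum_{i\ne k}\rho_i-(m-1)s\Big],$$
*and let $\bar{\mathbf C}^{(2)}$ equal $\mathbf C$ on layer $0$ and $D_j$ on layer $j\in[m]$. Then*
$$\min_{\bar{\mathbf X}\in\Pi(\bar{\mathbf r}^{(2)})}\langle\bar{\mathbf C}^{(2)},\bar{\mathbf X}\rangle=V.$$
*The repaired block of every minimizer is an optimal MPOT plan. So is the block itself, unless all three of the following hold:*

- *(E1) $m\ge3$ and $(D_0,\dots,D_{m-1})$ is affine;*
- *(E2) $\rho_k>s$ for some $k$;*
- *(E3) some optimal MPOT plan has positive mass at an index $v$ with $C_v=L$.*

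**Proof.** Take $p=m-1$ and $B_j=D_j$. Then $M-\rho_k=\sum_{i\ne k}(\rho_i-s)\ge0$ and $g_m=D_m>0$. The sequence
$$g_j=D_j-L\Big(1-\frac{j}{m-1}\Big),\qquad 0\le j\le m-1,$$
is concave and vanishes at both ends. A concave sequence lies above its chords. Hence this one is nonnegative, and if it is positive at one interior index, it is positive at all of them. Lemma 1(c) now gives the value, the optimality of $R(\mathbf Y)$, and, when (E1) fails, the optimality of $\mathbf Y$.

Suppose that (E1) holds and that a minimizer has $\mathbf Y\ne R(\mathbf Y)$. We derive (E2) and (E3). Since $g_m>0$, we have $W_m=0$, so (1) gives $W_0<s$. By (1) again, some mass lies outside layer $0$. Thus some dummy mass is positive, which implies (E2). Finally, (E1) and (1) give
$$\langle\mathbf C,R(\mathbf Y)-\mathbf Y\rangle=V-\langle\mathbf C,\mathbf Y\rangle=\sum_{j=1}^{m-1}D_jW_j=L(s-W_0).$$
The tensor $R(\mathbf Y)-\mathbf Y$ is nonnegative with mass $s-W_0>0$, so it is supported where $C_v=L$. The optimal plan $R(\mathbf Y)$ therefore satisfies (E3). ∎

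**Remark 2.** Write $\Delta^{(2)}_i=D_{i+1}+D_{i-1}-2D_i$. Theorem 2 of Le et al. (2022) assumes concavity for $m=3$, and for $m\ge4$ it assumes
$$\Delta^{(2)}_i\le(m-1-i)\,\Delta^{(2)}_{i+1}\le0,\qquad i\in[m-3].$$
This forces $\Delta^{(2)}_i\le0$ for all $i\in[m-2]$, so Theorem 2 covers every sequence they allow.

Their hypotheses admit the affine sequence, and their statement makes no exception for it. For that sequence, however, the exchanges in Steps 1 and 3 of their proof need not strictly lower the cost, and the assertion about minimizers can fail.

**Example 1.** Let $m=3$, $n=1$, $C_{(1,1,1)}=2$, $\mathbf r_1=\mathbf r_2=\mathbf r_3=(2)$, $s=3/2$ and $(D_0,\dots,D_3)=(2,1,0,1)$. Then $V=3$ and each extended marginal is $(2,1)$. Unit masses at $(2,1,1)$, $(1,2,1)$ and $(1,1,2)$ form a feasible plan of cost $3$. This plan is a minimizer, yet its block is zero and so does not belong to $\Pi^s$.

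In fact the assertion fails in every instance that we exclude. Theorem 2 therefore proves the original statement wherever it is true.

**Proposition 1.** *In the setting of Theorem 2, if (E1)–(E3) hold, then some minimizer has a block of mass less than $s$.*

The proof is in Appendix B.1.

**Example 2.** For $L>0$, take $D_{m-1}=0$ and $D_j=L$ for all other $j$. Theorem 2 applies, (E1) fails, and $\|\bar{\mathbf C}^{(2)}\|_\infty=\|\mathbf C\|_\infty$. For $m\ge4$ this choice lies outside the hypotheses recalled in Remark 2.

### 3.4 Algorithmic Developments

The ApproxMPOT algorithm of Le et al. (2022) solves the extended problem approximately and returns the block. Nguyen et al. (2024) pointed out that this block violates the mass constraint. Since (2) holds for all feasible plans, the repair corrects this without increasing the error.

**Algorithm 1 (ApproxMPOT with repair).**

1. Form $\bar{\mathbf C}$ and the marginals $\bar{\mathbf r}_k$, of mass $M$, as in Theorem 1 or Theorem 2.
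2. Run the multimarginal Sinkhorn algorithm with rounding (Lin et al., 2022) on the marginals $\bar{\mathbf r}_k/M$ with tolerance $\varepsilon/M$. Multiply its output by $M$.
3. Return $\widehat{\mathbf X}=R(\mathbf Y)$, where $\mathbf Y$ is the block of the resulting plan.

**Proposition 2.** *For $0<\varepsilon\le M\|\bar{\mathbf C}\|_\infty$, Algorithm 1 returns $\widehat{\mathbf X}\in\Pi^s$ with $\langle\mathbf C,\widehat{\mathbf X}\rangle\le V+\varepsilon$ in*
$$\mathcal O\Big(m^3(n+1)^m\,M^2\,\|\bar{\mathbf C}\|_\infty^2\,\log(n+1)\,/\,\varepsilon^2\Big)$$
*arithmetic operations.*

The proof is in Appendix B.2. This is the bound of Le et al., with the normalization factor $M^2$ made explicit and the mass constraint enforced.

For $m=2$ the bound is $\widetilde{\mathcal O}(n^2/\varepsilon^2)$. The feasible Sinkhorn bounds of Nguyen et al. (2024) and Truong et al. (2026) are $\widetilde{\mathcal O}(n^2/\varepsilon^4)$ and $\widetilde{\mathcal O}(n^2/\varepsilon^{3+o(1)})$, respectively. Nguyen et al. reach the better rate $\widetilde{\mathcal O}(n^2/\varepsilon)$ with a different algorithm.

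## 4 Conclusion

Both equivalent forms of MPOT follow from one count of dummy coordinates and one repair of the block. They are the cases $p=1$ and $p=m-1$ of a single reduction. Concavity of the layer costs serves only to keep them above $\|\mathbf C\|_\infty(1-j/p)_+$, which bounds the price of the repair. Because the argument applies to every feasible plan, it also transfers approximation guarantees from MOT to MPOT.

## Appendix A: Proof of Lemma 1

**Step 1: We prove (1).** For each $k$, the indices with $v_k\le n$ carry mass $\rho_k$. Summing over $k$ counts each index of layer $j$ exactly $m-j$ times, so
$$\sum_{j=0}^m(m-j)W_j=\Sigma_r=(m-p)M+ps .$$
Subtracting $(m-p)\sum_{j=0}^mW_j=(m-p)M$ leaves $\sum_{j=0}^m(p-j)W_j=ps$. Dividing by $p$ gives (1).

**Step 2: We prove that $R(\mathbf Y)\in\Pi^s$ and that (2) holds.** Let $t=W_0$. In every case $R(\mathbf Y)$ has mass $s$, as we now check along with its marginals and cost.

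If $t\ge s$, scaling down to mass $s$ increases neither the marginals nor the cost. If $t<s$, then $t<\rho_k$ for all $k$, and the factors in the definition of $R$ are probability vectors. The added tensor thus has mass $s-t$ and cost at most $L(s-t)$. Its $k$-th marginal is
$$\frac{s-t}{\rho_k-t}\big(\mathbf r_k-c_k(\mathbf Y)\big)\le\mathbf r_k-c_k(\mathbf Y).$$
Hence $R(\mathbf Y)\in\Pi^s$, and by (1),
$$\langle\mathbf C,R(\mathbf Y)\rangle\le\langle\mathbf C,\mathbf Y\rangle+L(s-W_0)_+\le\langle\mathbf C,\mathbf Y\rangle+\sum_{j=1}^mL\Big(1-\frac jp\Big)_+W_j=\langle\bar{\mathbf C},\bar{\mathbf X}\rangle-\sum_{j=1}^mg_jW_j .$$

**Step 3: We prove (b).** Let $\mathbf X\in\Pi^s$. The dummy masses $d_k=M-\rho_k$ lie in $[0,M-s]$ and sum to $mM-\Sigma_r=p(M-s)$. If $M=s$, then $d_k=0$ and $c_k(\mathbf X)=\mathbf r_k$ for all $k$, and we extend $\mathbf X$ by zeros.

Otherwise, lay half-open arcs of lengths $d_1,\dots,d_m$ end to end on a circle of circumference $M-s$. No arc overlaps itself, and together they go around $p$ times. So every point lies in exactly $p$ arcs.

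For each $k$, let $f_k$ equal $n+1$ on the $k$-th arc. The rest of the circle has length $\rho_k-s=\|\mathbf r_k-c_k(\mathbf X)\|_1$. Cut it into $n$ intervals whose lengths are the entries of $\mathbf r_k-c_k(\mathbf X)$, and let $f_k$ equal $i$ on the $i$-th interval.

Let $Z_v$ be the length of the set where $(f_1,\dots,f_m)=v$. Then $\mathbf Z$ is supported on layer $p$, and $c_k(\mathbf Z)=[\mathbf r_k-c_k(\mathbf X),d_k]$. Extending $\mathbf X$ by zeros and adding $\mathbf Z$ gives the required plan.

**Step 4: We prove (c).** By (a), every plan costs at least $V$. Since $B_p=0$, applying (b) to an optimal MPOT plan gives a plan of cost $V$. So the MOT value is $V$, and for any minimizer, (2) gives
$$V+\sum_{j=1}^mg_jW_j\le\langle\mathbf C,R(\mathbf Y)\rangle+\sum_{j=1}^mg_jW_j\le V .$$
Thus $R(\mathbf Y)$ is optimal and every $g_jW_j$ vanishes. If $g_j>0$ for all $j\in[m]\setminus\{p\}$, then $W_j=0$ for these $j$. Identity (1) then gives $W_0=s$, so $\mathbf Y=R(\mathbf Y)$. ∎

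## Appendix B: Proof of Remaining Results

Neither result below is used in the proofs of Theorems 1 and 2.

### B.1 Proof of Proposition 1

Take an optimal plan $\mathbf X$ and an index $v$ as in (E3), and take $k$ as in (E2). By Lemma 1(b), $\mathbf X$ extends to a plan $\bar{\mathbf X}$ supported on layers $0$ and $m-1$. It costs $V$, so it is a minimizer. Since $\rho_k>s$, some index $u$ of layer $m-1$ has $u_k\le n$ and $\bar X_u>0$.

We apply one exchange of the kind used by Le et al. Choose $\ell\ne k$, so that $u_\ell=n+1$, and swap the $\ell$-th coordinates of $v$ and $u$. This produces $v'$ in layer $1$ and $u'$ in layer $m-2\ge1$. Remove the mass $\delta=\min\{\bar X_u,\bar X_v\}>0$ from each of $u,v$ and add it to each of $u',v'$.

The marginals are unchanged. By (E1), the cost changes by $\delta(D_1+D_{m-2}-L)=0$. The new plan is therefore a minimizer, and its block has mass $s-\delta$. ∎

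### B.2 Proof of Proposition 2

We use the following result of Lin et al. (2022). Given $m$ probability vectors on $N\ge2$ points, a nonnegative cost tensor $\mathbf K$ and a tolerance $0<\delta\le\|\mathbf K\|_\infty$, the multimarginal Sinkhorn algorithm with rounding returns a plan with exactly those marginals and cost within $\delta$ of the optimum. It takes $\mathcal O(m^3N^m\|\mathbf K\|_\infty^2\log N/\delta^2)$ arithmetic operations.

Apply this with $N=n+1$, $\mathbf K=\bar{\mathbf C}$ and $\delta=\varepsilon/M$. Within the stated number of operations, the second step of Algorithm 1 produces $\bar{\mathbf X}\in\Pi(\bar{\mathbf r})$ with $\langle\bar{\mathbf C},\bar{\mathbf X}\rangle\le V+\varepsilon$. By Lemma 1(a), $R(\mathbf Y)$ lies in $\Pi^s$ and costs at most $V+\varepsilon$. The first and third steps take $\mathcal O(m(n+1)^m)$ operations, which the bound absorbs. ∎
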